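# Hardness and approximation schemes for the $p$-$\alpha$-closest-center problem on paths, trees and planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $p$-$\alpha$-closest-center problem ($p\alpha$CCP), $p$ facilities are opened so as to minimize the largest sum of distances from a customer to its $\alpha$ closest open facilities. We study the problem on undirected networks, with $\alpha$ as part of the input.

The classical case $\alpha=1$ is polynomially solvable on trees. In contrast, we show that the $p\alpha$CCP is strongly NP-hard on a path, where customers and potential facility locations are given as two vertex sets. On trees it can be solved in time polynomial for every fixed $\alpha$, with an exponent linear in $\alpha$. This order of the exponent is optimal under the exponential time hypothesis (ETH).

Our main result is that this dependence on $\alpha$ disappears under approximation. On networks of treewidth $w$, a $(1+\varepsilon)$-approximation with exactly $p$ facilities can be computed in time $F(w,\varepsilon)$ times a fixed polynomial, for all $\alpha$. On planar networks, we obtain the same kind of scheme with at most $(1+\varepsilon)p$ facilities. On networks with a fixed excluded minor, $p$ facilities suffice if every potential facility location is a customer and $\alpha\ge C\varepsilon^{-15}$, where $C$ depends only on the minor.

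## 1 Introduction

The $p$-center problem ($p$CP) of Hakimi (1965) asks for $p$ facilities that minimize the largest distance from a customer to its closest facility. Following a suggestion of Ristić et al. (2023), Gaar, Joosten and Sinnl (2026) introduced a generalization that protects against failing facilities. We consider it on a *network*, that is, a connected undirected graph $G=(V,E)$ with positive integer edge lengths and shortest-path distances $d$.

**Definition 1 (The $p\alpha$CCP on a network).** We are given customers $I\subseteq V$, potential facility locations $J\subseteq V$, called *sites*, and integers $1\le\alpha\le p<m=|J|$. For $P\subseteq J$ with $|P|\ge\alpha$, let $d_\alpha(P,i)$ be the sum of the $\alpha$ smallest distances from $i$ to $P$, and let $f_\alpha(P)=\max_{i\in I}d_\alpha(P,i)$. The goal is to minimize $f_\alpha(P)$ subject to $|P|=p$. We denote the optimal value by $\nu$.

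Gaar, Joosten and Sinnl develop mixed-integer programs and a branch-and-cut algorithm for the $p\alpha$CCP. They find that lifting techniques help less than for a related variant of the $p$CP, and they name larger instances as a goal for further work. This raises two questions. Does summing distances make the problem inherently harder than the $p$CP? And can the structure of a network still be exploited? We answer both affirmatively.

We write $B(u,r)=\{v\in V:d(u,v)\le r\}$, $y(X)=\sum_{j\in X}y_j$ and $a^+=\max\{a,0\}$, and identify sets with their incidence vectors. By poly we denote a polynomial in the input size whose degree is an absolute constant. A network is *$\kappa$-sparse* if each of its simple minors has at most $\kappa$ times as many edges as vertices, where $\kappa\geq 1$ is an integer. Networks of treewidth $w\ge1$ are $w$-sparse, planar networks are $3$-sparse, and excluding any fixed minor bounds $\kappa$. We exclude the trivial case $\nu=0$.

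### 1.1 Contribution and outline

Our main result, Theorem 15, is a deterministic approximation scheme for networks of treewidth $w$. It opens exactly $p$ facilities and runs in time $F(w,\varepsilon)\cdot\mathrm{poly}$, whatever the value of $\alpha$. Even on paths, it cannot be improved to a fully polynomial scheme unless P = NP (Theorem 2).

Dynamic programming alone does not give this result, because a state must record $\alpha$ facilities. Rounding a linear program (LP) alone is problematic too, because a single distant facility may account for most of a customer's cost. We show that such facilities matter only to well-separated groups of customers, each of which uses boundedly many of them. These groups are handled by dynamic programming and all others by an LP. Facilities shared by the two parts are paid for with savings that cost little in objective value.

The same reduction gives a scheme with at most $(1+\varepsilon)p$ facilities for planar networks and all $\alpha$ (Theorem 17). For $\kappa$-sparse networks with $J\subseteq I$ and $\alpha\ge C_\kappa\varepsilon^{-15}$, it gives a $(1+\varepsilon)$-approximation with $p$ facilities (Theorem 16).

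Section 2 proves hardness on paths. Sections 3 and 4 contain the dynamic program and the rounding procedure. Section 5 presents the reduction, Section 6 derives the schemes, and Section 7 concludes.

### 1.2 Literature review

**The $p$-center problem.** The $p$CP is polynomially solvable on trees (Kariv and Hakimi, 1979). On planar networks, a ratio below $2$ is NP-hard to achieve (Plesník, 1980). Katsikarelis, Lampis and Paschos (2019) give an approximation scheme for bounded treewidth. Fox-Epstein, Klein and Schild (2019) give one for planar networks with $(1+\varepsilon)p$ facilities. These two results are the closest to ours, and both concern $\alpha=1$.

**Fault-tolerant variants.** Chaudhuri, Garg and Ravi (1998) and Khuller, Pless and Sussmann (2000) approximate variants in which only the $\alpha$-th closest facility counts. If the $\alpha$-distances are summed over the customers, the problem is polynomially solvable on paths (Hajiaghayi et al., 2016). Fotakis et al. (2018) bound each customer's total distance to facilities of several types. We know of no earlier approximation scheme for the $p\alpha$CCP, and of no hardness result on paths.

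**Techniques.** Sections 3 and 4 adapt known methods. The dynamic program uses equivalence classes in the style of Bui-Xuan, Telle and Vatshelle (2013). Rounding distances on a shallow tree decomposition follows Katsikarelis et al. (2019). Our rounding procedure is a form of quasi-uniform sampling (Varadarajan, 2010; Chan et al., 2012; Bansal and Pruhs, 2016). Its counting lemma uses ideas of Clarkson and Shor (1989), Chepoi, Estellon and Vaxès (2007), and Ackerman, Keszegh and Pálvölgyi (2021). The repetition argument in Section 2 is in the spirit of Lokshtanov, Marx and Saurabh (2018). The construction in Section 2 and the reduction in Section 5 are the new ingredients.

## 2 Hardness on paths

In this section, we show that the $p\alpha$CCP is hard in the simplest networks. Our instances have $I\ne J$.

**Theorem 2.** *On paths, the $p\alpha$CCP is strongly NP-hard and W[1]-hard with respect to $\alpha$. It has no fully polynomial approximation scheme unless P = NP. Under the ETH, it cannot be solved in time $F(\alpha)s^{o(\alpha)}$ for any computable $F$, where $s$ is the input size.*

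*Proof.* Let $H$ be a graph on $\{1,\dots,q\}$ with at least one edge, and let $2\le h\le q$. We construct an instance on the line with $\alpha=2h$ such that $\nu\le R$ if and only if $H$ has a clique of size $h$. Its size and its integer coordinates are polynomial in $q$. All claims then follow from the hardness of the clique problem, for which Chen et al. (2006) exclude time $F(h)q^{o(h)}$ under the ETH.

*Construction.* The sites form $p$ groups. Group $j=th+r$, with $t\ge0$ and $1\le r\le h$, belongs to *column* $t$ and *row* $r$. There are two start columns, then $h^2q+1$ blocks, and then two end columns. A block consists of $q+1$ plain columns followed, for each pair of rows $r<r'$, by a test column and a plain column.

Each site has a label $x\in\{1,\dots,q\}$ and a tag $\tau$. Let $\langle u,v\rangle=q(u-1)+v$.

- A group in a start column has the single site $(x,\tau)=(q,0)$. A group in an end column has the single site $(1,0)$.
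- In the test column of $r<r'$, every ordered pair $(u,v)$ of adjacent vertices gives a site $(u,\langle u,v\rangle)$ in row $r$ and a site $(v,-\langle u,v\rangle)$ in row $r'$.
- Every other group has the sites $(x,0)$ for $1\le x\le q$.

Let $C=2hq^2$ and $\Lambda=2C+1$. In column $t$, set $a_j=-C\binom t2$ in row $1$, $a_j=C\binom t2$ in row $h$, and $a_j=0$ otherwise. The site $(x,\tau)$ of group $j$ is placed at
$$j\Delta+a_j+\Lambda x+\tau ,$$
where $\Delta$ is an even integer exceeding $8h$ times the largest value of $|a_j+\Lambda x+\tau|$. Customers are placed at $\xi\Delta$ for all $\xi\in\frac12\mathbb Z$ with $h+\frac12\le\xi\le p-h+\frac12$. Finally, let $R=h^2\Delta$.

For a sequence $z_1,\dots,z_p$, define
$$U_j(z)=z_{j-h+1}+\dots+z_j,\qquad D_j(z)=U_{j+h}(z)-U_j(z).$$
For $h\le j\le p-h$, we have $D_j(a)=0$ if $h$ divides $j$, and $D_j(a)=-C$ otherwise.

Suppose that one site is open in each group, with positions $z_j$, labels $x_j$ and tags $\tau_j$. A customer between $z_j$ and $z_{j+1}$ has $\alpha$-distance at most $D_j(z)$. Equality holds for the customer at $(j+\frac12)\Delta$. Hence the objective value is at most $R$ if and only if
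$$D_j(a)+\Lambda D_j(x)+D_j(\tau)\le0\qquad\text{for all }h\le j\le p-h. \tag{1}$$
Note that $|D_j(\tau)|\le C$.

*A clique gives a solution.* Given a clique $u_1,\dots,u_h$, choose label $u_r$ in row $r$ of all blocks, and opposite tags in each test column. Labels do not increase along rows, so $D_j(x)\le0$. The tags of each column sum to zero, so $D_j(\tau)=0$ if $h$ divides $j$. Thus (1) holds.

*A solution opens one site per group.* Let $|P|=p$ and $f_\alpha(P)\le R$. Let $g_1\le\dots\le g_p$ be the groups of the open sites. Move these sites to $g_j\Delta$ and divide all coordinates by $\Delta$. Every $\alpha$-distance is now in $\frac12\mathbb Z$ and below $h^2+\frac12$, so it is at most $h^2$.

The first customer achieves this only with the single sites of groups $1,\dots,2h$. The last customer is symmetric. Thus $e_j=g_j-j$ vanishes for $j\le2h$ and for $j>p-2h$.

For $h<j\le p-h$, there is a customer at $(g_{j-h}+g_{j+h})/2$. The points $g_{j-h+1},\dots,g_{j+h}$ are $\alpha$ closest facilities to it, and their total distance is at least $D_j(g)=h^2+D_j(e)$. Hence $D_j(e)\le0$. Along each residue class modulo $h$, the value $U_j(e)$ therefore starts at zero, never increases and ends at zero. So it is always zero. Since $e_j-e_{j-h}=U_j(e)-U_{j-1}(e)$, we obtain $e=0$.

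*A solution gives a clique.* Now (1) applies and gives $\Lambda D_j(x)\le2C$, so $D_j(x)\le0$. As $h\le U_j(x)\le hq$, at most $h^2q$ indices have $D_j(x)<0$. Choose a block without such an index. Beyond its first column,
$$x_{j+h}-2x_j+x_{j-h}=D_j(x)-D_{j-1}(x)=0.$$
Within the block, the labels of row $r$ thus form an arithmetic progression with more than $q$ terms. They must all equal one value $u_r$.

Let $t$ be the test column of $r<r'$ in this block. Inequality (1) for $j=th$ and $j=(t+1)h$ shows that the tags of this column sum to zero. Hence $u_r$ and $u_{r'}$ are adjacent. ∎

## 3 Dynamic programming

In this section, we treat problems in which each customer depends on few facilities. We allow positive rational lengths here.

**Definition 3 (The $L$-nearest problem).** We are given a network with sites and customers, an integer $L$ and a number $R>0$. Each customer $c$ has a nondecreasing function $g_c:[0,2R]^L\to\mathbb N_0\cup\{\infty\}$ that can be evaluated in polynomial time. For a set $Q$ of sites, let $\mathbf d_c(Q)$ list the $L$ smallest values $\min\{d(c,j),2R\}$, $j\in Q$, in increasing order and padded with $2R$. For $\eta\ge0$, let
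$$\operatorname{cost}_\eta(Q)=|Q|+\sum_c g_c\big((\mathbf d_c(Q)-\eta\mathbf 1)^+\big).$$
The goal is to minimize $\operatorname{cost}_0$.

**Lemma 4.** *Suppose a tree decomposition of width $w\ge1$ is given. Suppose also that for every bag $X$, the sites $j$ yield at most $\Gamma$ different vectors $(\min\{d(b,j),2R\})_{b\in X}$. Then the $L$-nearest problem can be solved in time $(\Gamma+1)^{O(wL)}\cdot\mathrm{poly}$.*

*Proof.* Make the decomposition rooted and binary. Attach each site and each customer to its own leaf, whose bag contains it. Every node $t$ splits the sites and customers into those below $t$ and the rest. Its bag $X_t$ meets every path between the two sides. The *signature* of a set $Q$ of sites on one side is the list of vectors $\mathbf d_c(Q)$ for all customers $c$ on the other side.

For each $b\in X_t$, keep the $L$ sites of $Q$ closest to $b$, or all if there are fewer. Discarding the others does not change the signature. Indeed, if a shortest path from $c$ to a discarded site passes through $b$, then the $L$ sites kept for $b$ are at least as close to $c$. The signature is determined by the vectors of the kept sites, so each side has at most $(\Gamma+1)^{(w+1)L}$ signatures.

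Signatures of disjoint unions are obtained by merging lists. We can therefore generate the inner signatures bottom-up and the outer signatures top-down.

For an inner signature $\sigma$ and an outer signature $\bar\sigma$ at $t$, store the least contribution to $\operatorname{cost}_0$ of the sites and customers below $t$. The minimum is over sets below $t$ with signature $\sigma$, given open sites elsewhere with signature $\bar\sigma$. The inner signatures of two children determine $\sigma$. Together with $\bar\sigma$, they also determine the children's outer signatures. Enumerating these triples computes the table at $t$ from the tables of its children. The tables at the leaves are immediate, and the root gives the optimum. ∎

**Corollary 5.** *For fixed treewidth, the $p\alpha$CCP can be solved in time $m^{O(\alpha)}\cdot\mathrm{poly}$.*

*Proof.* Take $L=\alpha$. Let $g_c$ be $0$ if its arguments sum to at most $R$, and $\infty$ otherwise. Apply Lemma 4 with $\Gamma\le m$, and use binary search on $R$. ∎

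By Theorem 2, the exponent cannot be reduced to $o(\alpha)$ under the ETH. A small error in the distances, however, reduces the base.

**Lemma 6.** *On networks of treewidth $w$, a set $Q$ with $\operatorname{cost}_\eta(Q)\le\min\operatorname{cost}_0$ can be found in time $F(w,L,\lceil R/\eta\rceil)\cdot\mathrm{poly}$, for $\eta>0$ and a computable function $F$.*

*Proof.* Compute a binary tree decomposition of width at most $3w+2$ and depth $T=O(\log|V|)$ (Bodlaender, 1996; Bodlaender and Hagerup, 1998). Let $\eta'=\eta/(2T+1)$. Form a new network by joining any two vertices that share a bag, with their distance rounded up to a multiple of $\eta'$.

A shortest $u$–$v$ path in $G$ meets the separators along the tree path from a bag of $u$ to a bag of $v$. It thus splits into at most $2T+1$ subpaths, each with both ends in one bag. So the new distances satisfy $d\le\tilde d\le d+\eta$.

Apply Lemma 4 to the new network and the functions $\mathbf a\mapsto g_c((\mathbf a-\eta\mathbf 1)^+)$. By monotonicity, the resulting objective lies between $\operatorname{cost}_\eta$ and $\operatorname{cost}_0$. Moreover, $\Gamma\le(2R/\eta'+2)^{3w+3}$. The running time follows since $(\log|V|)^k\le k^{O(k)}|V|$ for $k\geq 2$. ∎

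## 4 Rounding fractional solutions

Next, we show that fractional facilities in a $\kappa$-sparse network can be rounded without increasing their number, while nearly preserving the content of every ball. A *trace* on $X\subseteq V$ is a set of the form $X\cap B(u,r)$.

**Lemma 7.** *In a $\kappa$-sparse network, for $k\ge2$, there are at most $|X|(8\kappa k)^{2\kappa+1}$ nonempty traces on $X$ of size at most $k$.*

*Proof.* Assign each vertex to its closest point of $X$, breaking ties by a fixed order. The resulting cells are connected, so contracting them gives a minor on $X$.

Let $X\cap B(u,r)=\{x,x'\}$, with $u$ in the cell of $x$. Every vertex of a shortest $u$–$x'$ path is strictly closer to $x'$ than to any point of $X\setminus\{x,x'\}$. Hence the two cells are adjacent. So every set $X$ has at most $\kappa|X|$ traces of size two. In particular, the balls have VC-dimension at most $2\kappa+1$.

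Call two points of $X$ *close* if they lie in a common trace of size at most $k$. Sample each point with probability $1/k$. A close pair becomes a trace on the sample with probability at least $1/(3k^2)$. So there are at most $3\kappa k|X|$ close pairs, and some $x$ is close to at most $6\kappa k$ points.

By the Sauer–Shelah lemma, at most $(6\kappa k+2)^{2\kappa+1}$ traces of size at most $k$ contain $x$. All others are traces on $X\setminus\{x\}$, and induction completes the proof. ∎

**Lemma 8.** *For every $\kappa$ and $0<\gamma<1$, there is an integer $M=O_\kappa(\gamma^{-3})$ with the following property. Given a $\kappa$-sparse network, $X\subseteq V$ and $y\in[0,1]^X$, one can compute in polynomial time a set $P\subseteq X$ with $|P|=\lfloor y(X)\rfloor$ and*
$$|P\cap B|\ge(1-\gamma)\,y(X\cap B)-M\qquad\text{for every ball }B.$$

*Proof.* Extend $y$ by zero outside $X$. Choose an integer $M_0\ge(8/\gamma)^3$, large enough in terms of $\kappa$ that
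$$\sum_{k\ge a}k(8\kappa k)^{2\kappa+1}e^{-k^{1/3}/2}\le a^{-2}\qquad\text{for all }a\ge M_0 .$$
Let $\ell_0=\lceil\log_2|X|\rceil$. Obtain $y^{\ell_0}$ by rounding $(1-\gamma/2)y$ down to multiples of $2^{-\ell_0}$. This rounding removes at most $1$ from each ball.

For $\ell=\ell_0,\dots,1$, obtain $y^{\ell-1}$ from $y^\ell$ by changing each odd multiple of $2^{-\ell}$ by $\pm2^{-\ell}$. First let the signs be independent and uniform. Consider a trace $S$ on the support of $y^\ell$ with $y^\ell(S)\ge M_0$, and put $k=2^\ell y^\ell(S)\ge|S|$. We say that $S$ *fails* if
$$y^{\ell-1}(S)<(1-k^{-1/3})y^\ell(S).$$
By Hoeffding's inequality, this has probability at most $e^{-k^{1/3}/2}$.

Let $F_\ell$ be the total size of the failing traces. The support of $y^\ell$ has at most $2^\ell y^\ell(X)$ points. So Lemma 7 gives
$$\mathbb E F_\ell\le2^\ell y^\ell(X)(2^\ell M_0)^{-2}\le\gamma2^{-\ell-2}y^\ell(X).$$
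There are at most $|V|^2$ balls, and the failure probabilities are binomial tails. The method of conditional expectations therefore finds, in polynomial time, signs with
$$y^{\ell-1}(X)+F_\ell\le(1+\gamma2^{-\ell-2})y^\ell(X).$$
Let $P$ consist of the support of $y^0$ and all failing traces. Then $|P|\le e^{\gamma/4}(1-\gamma/2)y(X)\le y(X)$.

Fix a ball $B$. Consider the first stage $\ell$ at which its trace fails, or $y^\ell(B)<M_0$, or $\ell=0$. In each case $|P\cap B|\ge y^\ell(B)-M_0$. The earlier stages have removed at most a fraction
$$\sum_{\ell'\ge1}(2^{\ell'}M_0)^{-1/3}\le4M_0^{-1/3}\le\gamma/2$$
of $y^{\ell_0}(B)$. The claim follows with $M=M_0+1$, after adding arbitrary points of $X$ to $P$. ∎

## 5 Reduction for large values of $\alpha$

In this section, we reduce the $p\alpha$CCP on a $\kappa$-sparse network to an LP and an $L$-nearest problem, with $L$ independent of $\alpha$.

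Fix a target value $R>0$ and $\varepsilon\le1/30$ with $1/\varepsilon$ integral. Take $M$ from Lemma 8 for $\gamma=\varepsilon^4$, and set
$$\rho=R/\alpha,\qquad K=12/\varepsilon^2,\qquad\delta_0=\varepsilon/(M+2),\qquad R'=(1+9\varepsilon)R.$$
Throughout the section, we assume $\alpha\ge K/\delta_0$, that is, $K\rho\le\delta_0R$.

### 5.1 A simplified objective function

Let $N\subseteq I$ be a maximal set with pairwise distances greater than $6\rho$. Partition $I$ into *clusters* $I_c\subseteq B(c,6\rho)$, $c\in N$, with $c\in I_c$. Let $s_c$ be the distance from $c$ to $N\setminus\{c\}$, with $s_c=\infty$ if $|N|=1$. Put
$$t_c=\min\{s_c+9\rho,\,2R\}.$$

We call $c$ *isolated* if $s_c\ge K\rho$. In this case $t_c\le(1+\varepsilon)s_c$, and we define
$$\theta_c=\varepsilon\min\{s_c,\delta_0R\}\ge12\rho/\varepsilon .$$
The *zone* of an isolated $c$ is $Z_c=J\cap B(c,\theta_c)$. Its *core* is $J\cap B(c,6\rho/\varepsilon)$. The zones are disjoint. The sites outside all zones form the *pool* $J_0$.

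For $i\in I_c$, we define modified distances as follows.

- If $c$ is not isolated, then $d'(i,j)=d(i,j)$ on the pool.
- If $c$ is isolated, then $d'(i,j)=d(i,j)$ on its core, and $d'(i,j)=d(c,j)$ on the rest of $Z_c\cup J_0$.
- In all other cases, $d'(i,j)=\infty$.

Whenever $d'(i,j)$ is finite, $|d(i,j)-d'(i,j)|\le\varepsilon d'(i,j)$. For $y\in[0,1]^J$, let $y_i(r)=y(\{j:d'(i,j)\le r\})$ and
$$\varphi_i(y)=\int_0^{t_c}(\alpha-y_i(r))^+\,dr .$$
This is the least cost of assigning $\alpha$ units to sites with capacities $y_j$ and prices $d'(i,j)$, or to an uncapacitated *dummy facility* of price $t_c$. Bounds on $\varphi_i$ can thus be written as linear constraints, as in the single assignment formulation of Gaar, Joosten and Sinnl (2026). Opening more sites never increases $\varphi_i$.

**Lemma 9.** *Let $P\subseteq J$.*

1. *If $|P|\ge\alpha$, then $\varphi_i(P)\le(1+4\varepsilon)d_\alpha(P,i)$ for all $i$.*
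2. *If $\varphi_i(P)\le3R/2$ for all $i$, then $|P\cap B(c,3\rho)|\ge\alpha/2$ for all $c\in N$, and $d_\alpha(P,i)\le(1+\varepsilon)\varphi_i(P)$ for all $i$.*

*Proof.* 1. Let $i\in I_c$. A site with finite $d'(i,j)$ satisfies $d'(i,j)\le d(i,j)/(1-\varepsilon)$. Any other site $j$ lies in a zone $Z_{c'}$ with $c'\ne c$. Then $D=d(c,c')\ge\max\{s_c,s_{c'}\}\ge K\rho$. Hence $d(i,j)\ge(1-2\varepsilon)D$ and $t_c\le(1+\varepsilon)D$. Replacing $j$ by the dummy facility costs a factor of at most $1+4\varepsilon$.

2. The first claim follows from $\varphi_c(P)\ge3\rho(\alpha-|P\cap B(c,3\rho)|)$.

If $t_c=2R$, no customer of $I_c$ uses the dummy facility. Otherwise, consider the disjoint balls of radius $3\rho$ around $c$ and its nearest neighbor in $N$. They contain at least $\alpha$ open sites, all within distance $t_c$ of every $i\in I_c$. So every use of the dummy facility can be replaced by a different unused open site at no greater cost. The second claim follows. ∎

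For isolated $c$ and $i\in I_c$, all zone sites have $d'(i,j)\le\theta_c$, and all pool sites have $d'(i,j)>\theta_c$. Therefore
$$\varphi_i(y)=\psi_i(y)+\int_{\theta_c}^{t_c}\big(\alpha-y(Z_c)-y(J_0\cap B(c,r))\big)^+dr, \tag{2}$$
where $\psi_i(y)=\int_0^{\theta_c}(\alpha-y_i(r))^+dr$ depends only on the zone. The second term is the same for all $i\in I_c$. Moreover,
$$\varphi_i(y)\le2R\quad\Longrightarrow\quad(\alpha-y(Z_c))^+\le2R/\theta_c. \tag{3}$$

**Lemma 10.** *Let $c$ be isolated and $y\in[0,1]^{Z_c}$. One can compute in polynomial time a set $P_c\subseteq Z_c$ with $|P_c|=\lfloor y(Z_c)\rfloor$ and $\psi_i(P_c)\le\psi_i(y)+\varepsilon R$ for all $i\in I_c$.*

*Proof.* Apply Lemma 8 to the core. Then add the zone sites outside the core in order of distance from $c$, until $\lfloor y(Z_c)\rfloor$ sites are open. Outside the core, this loses at most one unit in every ball around $c$.

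For $r<12\rho/\varepsilon$, we obtain $(P_c)_i(r)\ge(1-\gamma)y_i(r)-M-1$. For larger $r$, the whole core counts, so $(P_c)_i(r)\ge y_i(r)-2$. We use the inequality
$$(k-(1-\gamma)Y)^+\le(k-Y)^++\gamma k^+, \tag{4}$$
which holds for all real $k$ and $Y$ by convexity. It shows that $\psi_i$ grows by at most
$$12\rho\gamma\alpha/\varepsilon+(M+2)\theta_c\le(12\varepsilon^3+\varepsilon^2)R\le\varepsilon R. \qquad ∎$$

### 5.2 Light and heavy clusters

Fix a threshold $\delta$ with $K/\alpha\le\delta\le\delta_0$ and $1/\delta$ integral. We call $c$ and its customers *light* if $s_c\le\delta R$, and *heavy* otherwise. Heavy clusters are isolated. For the light customers, let
$$\lambda=\min\{y(J):\ y\in[0,1]^J,\ \varphi_i(y)\le R'\text{ for all light }i\}.$$

**Lemma 11.** *If this LP is feasible, one can compute in polynomial time a set $P$ with $|P|\le\lambda$ and $\varphi_i(P)\le R'+4\varepsilon R$ for all light $i$.*

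*Proof.* Take an optimal $y$. Round the pool by Lemma 8 and each light zone by Lemma 10.

If $c$ is not isolated, then $t_c\le2K\rho\le2\delta_0R$. By (4), the cost of its customers grows by at most
$$t_c(\gamma\alpha+M)\le24\varepsilon^2R+2\varepsilon R\le3\varepsilon R.$$

If $c$ is light and isolated, then $\theta_c=\varepsilon s_c$ and $t_c\le2s_c\le2\delta_0R$. The first term of (2) grows by at most $\varepsilon R$. By (3) and (4), the second grows by at most
$$2s_c\Big(\frac{2\gamma R}{\varepsilon s_c}+M+1\Big)\le3\varepsilon R. \qquad ∎$$

For heavy clusters, $t_c$ may be as large as $2R$, so we cannot afford to lose even one facility. We therefore keep the number of open sites in each heavy zone integral.

Let $L=2/(\varepsilon\delta)$. For heavy $c$ and each integer $k$ with $(\alpha-L)^+\le k\le|Z_c|$, solve the LP
$$\Psi_c(k)=\min\Big\{\max_{i\in I_c}\psi_i(y):\ y\in[0,1]^{Z_c},\ y(Z_c)=k\Big\}.$$
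For $\mathbf a\in[0,2R]^L$, let $g_c(\mathbf a)$ be the least such $k$ with
$$\Psi_c(k)+\sum_{\ell=1}^{\alpha-k}\big(\min\{a_\ell,t_c\}-\theta_c\big)^+\le R', \tag{5}$$
and $\infty$ if there is none. The functions $g_c$ are nondecreasing. They define an $L$-nearest problem whose sites are the pool and whose customers are the heavy points of $N$.

If $|S\cap Z_c|=k$ and $\mathbf a=\mathbf d_c(S\cap J_0)$, then the sum in (5) equals the integral in (2) for $y=S$. Since $\theta_c\ge\varepsilon\delta R$, implication (3) thus gives, for every $S\subseteq J$,
$$\varphi_i(S)\le R'\text{ for all }i\in I_c\quad\Longrightarrow\quad g_c(\mathbf d_c(S\cap J_0))\le|S\cap Z_c|. \tag{6}$$

**Proposition 12.** *Let $\eta=\varepsilon R/L$ and $Q\subseteq J_0$, and suppose that $\lambda+\operatorname{cost}_\eta(Q)$ is finite. One can compute in polynomial time a set $P$ with $|P|\le\lambda+\operatorname{cost}_\eta(Q)$ and $f_\alpha(P)\le(1+15\varepsilon)R$.*

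*Proof.* Open $Q$ and the set from Lemma 11. For each heavy $c$, let $k=g_c((\mathbf d_c(Q)-\eta\mathbf 1)^+)$. Round an optimal solution of $\Psi_c(k)$ by Lemma 10, which opens exactly $k$ sites of $Z_c$.

By (2) and (5), heavy customers have $\varphi_i\le R'+\varepsilon R+L\eta=R'+2\varepsilon R$. So all customers have $\varphi_i\le(1+13\varepsilon)R\le3R/2$, and Lemma 9 applies. ∎

### 5.3 Choice of the threshold

An optimal solution may use the same pool sites for light and heavy customers. Solving the two parts separately could count these sites twice. We now show that a suitable threshold avoids any increase in the total.

Let $T=8/\varepsilon^2$ and $\delta_k=\delta_0(\varepsilon/4)^k$ for $0\le k\le T$.

**Lemma 13.** *Let $\nu\le R$ and $\alpha\ge K/\delta_T$. For some threshold $\delta\in\{\delta_0,\dots,\delta_{T-1}\}$, there are sets $P_1,P_2\subseteq J$ with $|P_1|+|P_2|\le p$ such that $\varphi_i(P_1)\le R'$ for all light $i$ and $\varphi_i(P_2)\le R'$ for all heavy $i$.*

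*Proof.* Let $P^*$ be optimal, so $\varphi_i(P^*)\le(1+4\varepsilon)R$ by Lemma 9. For $0\le k<T$, put
$$W_k=\{c\in N:\delta_{k+1}R<s_c\le\delta_kR\},$$
and let $W$ be the union of these sets. Every $c\in W$ is isolated, with $\theta_c=\varepsilon s_c$ and $t_c\le2s_c\le\varepsilon R$.

*Saving facilities.* For every $c\in W$, remove
$$u_c=\lfloor\varepsilon R/t_c\rfloor\ge\frac{\varepsilon R}{4s_c}$$
sites from $P^*\cap Z_c$. This is possible because $u_c\le\varepsilon\alpha/9$, while $|P^*\cap Z_c|\ge\alpha/2$ by Lemma 9. The removal affects $\varphi_i$ only for $i\in I_c$, and by at most $u_ct_c\le\varepsilon R$. The remaining set $P^\circ$ thus satisfies $\varphi_i(P^\circ)\le(1+5\varepsilon)R$ for all $i$.

*Choosing the threshold.* Choose $k$ with $\sum_{c\in W_k}u_c\le\frac1T\sum_{c\in W}u_c$, and let $\delta=\delta_k$. For $c\in W_k$, let $A_c$ consist of the $(\alpha-|P^\circ\cap Z_c|)^+$ sites of $P^\circ\cap J_0$ closest to $c$, or of all of them if there are fewer. By (2), the customers of $I_c$ need no other pool sites. By (3),
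$$|A_c|\le\frac{2R}{\varepsilon s_c}\le Tu_c,\qquad\text{so}\qquad\sum_{c\in W_k}|A_c|\le\sum_{c\in W}u_c=p-|P^\circ|.$$

*Splitting the solution.* Let $Y$ be the set of pool sites within distance $2\delta_{k+1}R$ of some $c\in N$ with $s_c\le\delta_{k+1}R$. The customers of such a cluster use no pool site outside $Y$, because $t_c+6\rho\le s_c+15\rho\le2\delta_{k+1}R$. Let $Y'$ be the union of $Y$ and all light zones, and define
$$P_1=(P^\circ\cap Y')\cup\bigcup_{c\in W_k}A_c,\qquad P_2=P^\circ\setminus Y'.$$
Then $|P_1|+|P_2|\le p$, and $\varphi_i(P_1)=\varphi_i(P^\circ)$ for every light $i$.

For heavy $c$ and $j\in Y$, we have $d(c,j)\ge s_c-2\delta_{k+1}R\ge(1-\varepsilon)s_c$. Since $t_c\le(1+\varepsilon)s_c$, replacing $j$ by the dummy facility costs a factor of at most $1+3\varepsilon$. Hence $\varphi_i(P_2)\le(1+3\varepsilon)(1+5\varepsilon)R\le R'$ for every heavy $i$. ∎

Together with (6), this gives the bound that we need.

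**Corollary 14.** *Under the assumptions of Lemma 13, one of the $T$ thresholds satisfies $\lambda+\min\operatorname{cost}_0\le p$.*

## 6 Approximation schemes

In this section, we combine the previous results. Each algorithm receives an integer $R$. Whenever $R\ge\nu$, it finds a set of the permitted size with objective value at most $(1+15\varepsilon)R$. Success can be checked, so binary search yields a successful value $R\le\nu$. Sets with fewer than $p$ sites are completed arbitrarily, and rescaling $\varepsilon$ gives the stated guarantees.

### 6.1 Trees and networks of bounded treewidth

**Theorem 15.** *There are a computable function $F$ and a deterministic algorithm with the following property. Given $\varepsilon>0$ and an instance of the $p\alpha$CCP on a network of treewidth $w$, it computes $P$ with $|P|=p$ and $f_\alpha(P)\le(1+\varepsilon)\nu$ in time $F(w,\varepsilon)\cdot\mathrm{poly}$.*

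*Proof.* Let $\kappa=w$ and $R\ge\nu$. The number $\alpha_0=K/\delta_T$ depends only on $w$ and $\varepsilon$.

If $\alpha<\alpha_0$, apply Lemma 6 with $\eta=\varepsilon R/\alpha$ to the $\alpha$-nearest problem from Corollary 5. It returns at most $p$ sites. For each customer, the $\alpha$ smallest truncated distances sum to at most $(1+\varepsilon)R<2R$, so none of them is truncated.

If $\alpha\ge\alpha_0$, try all $T$ thresholds. For each, apply Lemma 6 with $\eta=\varepsilon R/L$ to the $L$-nearest problem of Section 5.2, and then apply Proposition 12. By Corollary 14, one threshold yields at most $p$ sites.

In both cases, $L$ and $R/\eta$ are bounded in terms of $w$ and $\varepsilon$. ∎

### 6.2 Planar and minor-free networks

For large $\alpha$, two situations need no dynamic program.

**Theorem 16.** *For every $\kappa$ there is a constant $C_\kappa$ such that the following holds for $0<\varepsilon<1$. On $\kappa$-sparse networks with $\alpha\ge C_\kappa\varepsilon^{-15}$, one can compute in polynomial time a set $P$ with $f_\alpha(P)\le(1+\varepsilon)\nu$ and $|P|\le(1+\varepsilon)p$. If $J\subseteq I$, one can ensure $|P|=p$.*

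*Proof.* We have $K/\delta_0=12(M+2)/\varepsilon^3=O_\kappa(\varepsilon^{-15})$, so Section 5 applies with $\delta=\delta_0$. Let $R\ge\nu$ and let $P^*$ be optimal. The sites of $P^*$ outside the heavy zones are feasible for the light LP. Hence
$$\lambda+\sum_{c\text{ heavy}}|P^*\cap Z_c|\le p.$$

Let $Q$ contain the $L$ closest pool sites of each heavy $c$, or all pool sites if there are fewer. By monotonicity and (6), $g_c(\mathbf d_c(Q))\le|P^*\cap Z_c|$. Lemma 9 gives $|N|\le2p/\alpha$, so $|Q|\le2Lp/\alpha\le\varepsilon p$. Proposition 12 proves the first claim.

Now let $J\subseteq I$. Every pool site is then a customer of a cluster that is not isolated. Its distance from any heavy $c$ is at least $s_c-6\rho\ge(1-\varepsilon)s_c$. Replacing pool sites by the dummy facility gives
$$\varphi_i(P^*\setminus J_0)\le(1+3\varepsilon)(1+4\varepsilon)R\le R'$$
for all heavy $i$. By (6), we may apply Proposition 12 with $Q=\emptyset$ and obtain at most $p$ sites. ∎

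For small $\alpha$, we use the following result of Fox-Epstein, Klein and Schild (2019). Given a planar network of diameter $D$ and $\zeta>0$, one can embed it in polynomial time into an edge-weighted graph of treewidth $(1/\zeta)^{O(1)}$, so that no distance decreases and none increases by more than $\zeta D$. As they do for the $p$CP, we combine it with the shifting technique of Baker (1994).

**Theorem 17.** *On planar networks, for all $\alpha$ and $\varepsilon>0$, one can compute $P$ with $|P|\le(1+\varepsilon)p$ and $f_\alpha(P)\le(1+\varepsilon)\nu$ in time $F(\varepsilon)\cdot\mathrm{poly}$, for a computable function $F$.*

*Proof.* By Theorem 16, we may assume that $\alpha$ is bounded in terms of $\varepsilon$. Let $R\ge\nu$, let $P^*$ be optimal, and let $\ell(v)$ be the distance of $v$ from a fixed root.

Partition the real line into intervals $[b,b+2R/\varepsilon)$, trying all $1/\varepsilon$ shifts by multiples of $2R$. For each interval, let $I_b$ be the customers whose value of $\ell$ lies in it, and let
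$$V_b=\{v:b-R\le\ell(v)<b+2R/\varepsilon+R\}.$$
Each vertex lies in two sets $V_b$ for one shift, and in one set for all other shifts. So some shift has $\sum_b|P^*\cap V_b|\le(1+\varepsilon)p$.

For each $b$ with $I_b\ne\emptyset$, form a planar network $G_b$ as follows. Contract the connected set $\{v:\ell(v)<b-R\}$, if it is nonempty, to one vertex whose edges get length $2R$. Delete all other vertices outside $V_b$.

The network $G_b$ has diameter $O(R/\varepsilon)$. It preserves all distances of at most $R$ from $I_b$. Each of its paths between vertices of $V_b$ of length below $2R$ is a path of $G$.

Embed $G_b$ with additive error $\eta=\varepsilon R/\alpha$. The treewidth of the resulting graph is bounded in terms of $\varepsilon$. In this graph, $P^*\cap V_b$ gives each customer of $I_b$ an $\alpha$-distance of at most $(1+\varepsilon)R$.

Apply Lemma 6 with $L=\alpha$, sites $J\cap V_b$ and customers $I_b$. Here $g_c$ is $0$ if its arguments sum to at most $(1+\varepsilon)R$, and $\infty$ otherwise. We obtain at most $|P^*\cap V_b|$ sites with $\alpha$-distances of at most $(1+2\varepsilon)R$, and this bound also holds in $G$. The union over all $b$ is the desired set. ∎

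Unless P = NP, the additional facilities in Theorem 17 cannot be avoided for all $\alpha$, because the case $\alpha=1$ is the planar $p$CP.

## 7 Conclusions

Summing the distances to the $\alpha$ closest facilities turns a problem that is easy on trees into one that is strongly NP-hard on paths. For exact algorithms on trees, an exponent linear in $\alpha$ is sufficient and, under the ETH, necessary. For approximation, $\alpha$ is no obstacle. Networks of bounded treewidth admit a scheme with exactly $p$ facilities, and planar networks admit one with $(1+\varepsilon)p$ facilities.

Several questions remain. The functions $F$ in our running times are very large, and we have not tried to make the schemes practical. We do not know whether the problem remains hard on paths when $I=J$. Finally, it would be interesting to determine how fast the best polynomial-time ratio on planar networks with $I=J$ tends to $1$ as $\alpha$ grows.
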